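# Simulation of Interactive (ε, δ)-Private Randomized Responses by Pure Responses and Clear Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the parameter $\delta$ adds to locally private data collection. Suppose that $n$ respondents hold i.i.d. data from an unknown distribution on a finite set, and that each uses a mechanism that is $(\epsilon,\delta)$-differentially private against every questioning strategy. For bounded $\epsilon$, we show that any finite interaction with them can be simulated within variational distance $\xi$ by $n$ respondents with $(3\epsilon,0)$-private mechanisms, together with $O(\delta n+\ln(2/\xi))$ samples seen in the clear. The constants do not depend on the data set or on the number of rounds. Conversely, $(\epsilon,\delta)$-privacy supplies both resources. The two models therefore agree on every decision problem with bounded loss, up to constant factors in $\epsilon$ and in the sample sizes, and an error exponentially small in $\delta n$. Earlier reductions of approximate to pure local privacy require $\delta n$ to be small. When each respondent answers once and $\epsilon>0$ is fixed, we also obtain the optimal leading constant for the number of clear samples, with no loss in $\epsilon$ and a constant factor more respondents.

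**Index Terms:** randomized response, $(\epsilon,\delta)$-differential privacy, interactive mechanism, variational distance, matching polynomial

## I. Introduction

An investigator wants to learn a property of a population, and each respondent randomizes her answers to protect her own datum. How much can be learned depends on the privacy criterion. We consider $(\epsilon,\delta)$-differential privacy (DP), which is called *pure* when $\delta=0$.

For binary data the role of $\delta$ is understood. Yoshida, Yung and Hayashi [1] studied $(0,\delta)$-DP as a universally composable security measure. Their optimal mechanism is the *erasure mechanism*, which discloses the datum with probability $\delta$ and otherwise outputs a blank. For general $\epsilon$, it is optimal to disclose with probability $\delta$ and otherwise apply Warner's randomized response [2], [3]. Thus $n$ binary respondents supply pure responses and about $\delta n$ clear samples. Data sets with three or more elements are left open in [1], where the optimum is expected to depend on the objective.

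The binary picture does fail for a single respondent. Let her name a uniformly random element of the data set $\mathcal X$ other than her own. This mechanism is $(0,1/(|\mathcal X|-1))$-DP, but every response rules out some datum. Hence no post-processing of a mixture of disclosure and pure responses reproduces it, unless the datum is always disclosed. For general data sets, Bun, Nelson and Stemmer [4] and Cheu et al. [5] approximate $(\epsilon,\delta)$-DP protocols by pure ones. They need $\delta n\ll1$, the regime in which disclosure almost never occurs.

We show that the binary picture is restored for a *population* of respondents with i.i.d. data. For bounded $\epsilon$ and up to constants, $\delta$ buys $\delta n$ clear samples and nothing else. This holds for every $\delta$, every finite data set and every task, even when the investigator returns to the same respondents many times. Table I compares the results.

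**Table I. Relation with earlier studies**

| | Data set | Range of $\delta$ | Interaction | Conclusion |
|---|---|---|---|---|
| [1], and [3] for $\delta>0$ | binary | any | one answer | optimal mechanism |
| [4], [5] | any | $\delta n\ll1$ | none | simulation by pure responses |
| Theorem 1 (bounded $\epsilon$, i.i.d. data) | any finite | any | arbitrary | pure responses and about $C\delta n$ clear samples |
| Theorem 2 (fixed $\epsilon>0$, i.i.d. data) | any finite | any | sequential | pure responses and about $\delta n$ clear samples |

The main difficulty is the information carried by ruling out data. It appears as a negative term in a decomposition of the mechanism, so no respondent can produce it alone. We produce it for all respondents jointly, from one small pool of clear samples. The required likelihood has an unbiased estimator that is a matching polynomial, and this polynomial is positive with high probability.

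Section II states the model and the theorems. Section III decomposes a mechanism, and Section IV proves the theorem for full interaction. Section V determines the optimal number of clear samples and gives an application. Section VI discusses related work, and Section VII concludes.

## II. Simulation by pure responses and clear samples

Let $\mathcal X$ be finite, and let the private data be i.i.d. from an unknown distribution $P$. We write $P(f)=\sum_xP(x)f_x$, $\gamma=e^\epsilon$, and $d_1$ for the variational distance.

Each respondent is questioned along a finite tree of *histories* $h=(u_1,y_1,\dots,u_t,y_t)$, where the $u_s$ are queries and the $y_s$ are responses. A real function $F$ of histories is a *flow* if
$$\sum_yF(huy)=F(h)$$
for every nonterminal $h$ and every query $u$ admissible at $h$. Its *mass* is $F(\emptyset)$.

A *mechanism* is a family $(p_x)_{x\in\mathcal X}$ of nonnegative flows of mass one. Here $p_x(h)$ is the probability that a respondent with datum $x$ gives the responses in $h$ to the queries in $h$. A *strategy* $\pi$ selects a query at every nonterminal history, and $\mathcal L_\pi$ is the set of terminal histories compatible with it.

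**Definition 1.** A mechanism is $(\epsilon,\delta)$-DP if, for all $x,x'$ and all strategies $\pi$,
$$\sum_{h\in\mathcal L_\pi}\bigl(p_x(h)-\gamma p_{x'}(h)\bigr)_+\le\delta. \tag{1}$$

This is the usual definition for interactive mechanisms [6]–[8]. The investigator repeatedly chooses a respondent and a query, using everything seen so far. A query may relay other respondents' answers or name one of several randomizers. The protocol is *sequential* if each respondent answers at most one query.

An *$(n,\epsilon,m)$-hybrid procedure* interacts with $n$ respondents who use $(\epsilon,0)$-DP mechanisms. It also reads at most $m$ further independent samples from $P$, which we call *clear samples*.

**Theorem 1.** For every $\bar\epsilon>0$ there is a constant $C$ with the following property. Let $0\le\epsilon\le\bar\epsilon$, $\delta\in[0,1]$ and $\xi\in(0,1)$, and let $n$ respondents with i.i.d. data use $(\epsilon,\delta)$-DP mechanisms. Then there are $(3\epsilon,0)$-DP mechanisms on the same trees, and a simulator with access to $n$ respondents using them, such that:

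1. the simulator reads at most $C(\delta n+\ln(2/\xi))$ clear samples;
2. it forwards each query at most once and asks no other queries;
3. for every $P$ and every investigator, the simulated transcript is within variational distance $\xi$ of the real one.

The simulator knows neither $P$ nor the investigator's strategy. The pure mechanisms do not depend on the clear samples, so the pattern of interaction is preserved. For $\epsilon=0$ the pure responses carry no information, and only clear samples remain, as in [1].

Fix any decision problem about $P$ with loss in $[0,1]$. Let $R(n,\epsilon,\delta)$ be its minimax risk over all $(\epsilon,\delta)$-DP protocols with $n$ respondents. Let $R_{\rm H}(n,\epsilon,m)$ be its minimax risk over hybrid procedures.

**Corollary 1.** For $\epsilon\le\bar\epsilon$, with $C$ depending only on $\bar\epsilon$,
$$R_{\rm H}(n,3\epsilon,C\delta n)-2e^{-\delta n}\le R(n,\epsilon,\delta)\le R_{\rm H}\bigl(\lfloor n/2\rfloor,\epsilon,\lfloor\delta n/4\rfloor\bigr)+e^{-\delta n/16}.$$

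*Proof.* For the first inequality, apply Theorem 1 with $\xi=2e^{-\delta n}$; the claim is trivial if this is at least one. For the second, let $\lceil n/2\rceil$ respondents use the erasure mechanism. By the Chernoff bound, they disclose fewer than $\delta n/4$ samples with probability at most $e^{-\delta n/16}$. ∎

For sequential protocols we can identify the leading constant. *Warner's mechanism* reports a bit truthfully with probability $\gamma/(1+\gamma)$ and flips it otherwise.

**Theorem 2.** For every $\epsilon>0$ and $\eta\in(0,1)$ there is a constant $C=C(\epsilon,\eta)$ with the following property. Every sequential $(\epsilon,\delta)$-DP protocol with $n$ respondents holding i.i.d. data can be simulated within variational distance $\xi\in(0,1)$, uniformly in $P$, from
$$(1+\eta)\delta n+C\ln(2/\xi)$$
clear samples and $C(n+\ln(2/\xi))$ respondents. Each of these respondents reports one adaptively specified bit through Warner's $(\epsilon,0)$-DP mechanism.

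Proposition 1 below shows that $\lfloor\delta n\rfloor$ clear samples are necessary when $\xi<1/2$.

## III. Decomposition of a mechanism

We begin with an interpolation lemma. Its backward induction follows an idea of Lyu [7].

**Lemma 1.** Let $F$ be a nonnegative flow, and let $0\le g\le F$ on terminal histories. Suppose that $\sum_{h\in\mathcal L_\pi}g(h)\le s\le F(\emptyset)$ for all $\pi$. Then there is a flow $G$ of mass $s$ with $0\le G\le F$, and with $G\ge g$ on terminal histories.

*Proof.* Extend $g$ backward by $g(h)=\max_u\sum_yg(huy)$. Then $g\le F$ everywhere and $g(\emptyset)\le s$. Put $G(\emptyset)=s$. If $g(h)\le G(h)\le F(h)$, then for each $u$,
$$\sum_yg(huy)\le G(h)\le\sum_yF(huy).$$
Hence we can choose values $G(huy)\in[g(huy),F(huy)]$ whose sum is $G(h)$. ∎

Fix $x_*\in\mathcal X$. Put $p_*=p_{x_*}$ and $\beta=\min\{2\delta,\gamma-1+\delta\}$.

**Lemma 2.** For an $(\epsilon,\delta)$-DP mechanism there are nonnegative flows $\ell_x,r_x,b_x,v_x$ such that
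$$p_x=\ell_x+r_x,\qquad r_x=v_x-b_x,\qquad \gamma^{-1}p_*\le v_x\le\gamma p_*.$$
The masses of $\ell_x$ and $b_x$ are $\delta$ and $\beta$.

*Proof.* Apply Lemma 1 with $F=p_x$, $g=(p_x-\gamma p_*)_+$ and $s=\delta$, and call the result $\ell_x$. Then $r_x=p_x-\ell_x$ satisfies $0\le r_x\le\gamma p_*$. Here and below, an inequality between flows extends from terminal histories to all histories.

Next take $F=\gamma p_*-r_x$, which has mass $\gamma-1+\delta$, and $g=(p_*/\gamma-r_x)_+\le F$. Since $g\le(p_*/\gamma-p_x)_++\ell_x$, condition (1) bounds each sum of $g$ over $\mathcal L_\pi$ by $2\delta$. Such a sum is also at most the mass of $F$. Lemma 1 with $s=\beta$ therefore gives $b_x$, and $v_x=r_x+b_x$ has the required bounds. ∎

Set $\theta=1/(3\gamma)$ and $\mu=1-\delta+\beta-\theta$, and define
$$\tilde p_x=(v_x-\theta p_*)/\mu.$$
This is a mechanism. Its likelihood ratios are at most
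$$\frac{\gamma-\theta}{\gamma^{-1}-\theta}=1+\tfrac32(\gamma^2-1)\le\gamma^3,$$
so it is $(3\epsilon,0)$-DP. It will be the pure mechanism of Theorem 1.

For the rest of this section and Section IV, assume $0<\delta\le e^{-\bar\epsilon}/2000$. Theorem 1 is immediate otherwise: for $\delta=0$ we keep the original mechanisms, and for larger $\delta$ we can afford $n$ clear samples. On histories with $p_*>0$, define
$$g_x=\frac{b_x/p_*-\beta}{\theta-\beta},\qquad a_x=\frac{b_x/p_*+\beta}{\theta-\beta}.$$
Then
$$r_x=\mu\tilde p_x+(\theta-\beta)\,p_*(1-g_x). \tag{2}$$
The last term may be negative, so (2) is not a mixture of mechanisms.

Put $\kappa=1/100$ and $L=4e^{2\bar\epsilon}$. Both $g_x$ and $a_x$ are martingales when the responses follow $p_*$. Direct substitution gives
$$|g_x|\le a_x\le L,\qquad g_x(\emptyset)=0,\qquad a_x(\emptyset)=\alpha:=\frac{2\beta}{\theta-\beta}\le\min\{\kappa,13\gamma\delta\}, \tag{3}$$
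and
$$r_x/p_*\ge\gamma^{-1}-\theta a_x. \tag{4}$$

We also need to prevent large jumps of $a_x$.

**Lemma 3.** Let $[0,1]$ be divided into finitely many intervals $I_y$. There is a finite binary tree of subintervals with root $[0,1]$ in which each leaf lies in one $I_y$ and each child has at least one third of the length of its parent.

*Proof.* Consider an interval whose interior contains division points. Cut it at such a point in its closed middle third if there is one, and at its midpoint otherwise. Both parts contain fewer division points than the parent, unless all these points lie in one outer third. In that case the cut doubles their relative distances from the outer end. After finitely many such cuts, one of them lies in the middle third. ∎

For each query, apply Lemma 3 with the lengths $|I_y|$ equal to the positive response probabilities under $p_*$. Given a response $y$, draw a uniform point in $I_y$ and reveal its path in the tree one binary *step* at a time. Every flow dominated by a multiple of $p_*$ extends to these refined histories by linearity. All the relations above remain valid.

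Each step now has conditional probability at least $1/3$ under $p_*$. Since $a_x$ is a nonnegative martingale,
$$a_x\text{ grows by a factor of at most 3 in one step.} \tag{5}$$
The refinement is internal to the simulator. The investigator sees only the original responses.

## IV. Simulation under full interaction

In this section, $C$ and $c$ denote positive constants depending only on $\bar\epsilon$. We need two more lemmas. The first is a standard argument for matching polynomials, going back to Heilmann and Lieb [9].

**Lemma 4.** Let a finite graph $H$ have real edge weights $z_e$ with $\sum_{e\ni v}|z_e|\le1/4$ at every vertex $v$. Then
$$M(H):=\sum_{\text{matchings }\mathcal M}\ \prod_{e\in\mathcal M}z_e>0.$$

*Proof.* We show by induction on the number of vertices that $M(H)>0$ and $M(H)\ge M(H-v)/2$ for every $v$. We have
$$\frac{M(H)}{M(H-v)}=1+\sum_{u\sim v}z_{uv}\frac{M(H-v-u)}{M(H-v)}.$$
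The fractions on the right lie in $(0,2]$ by induction. Hence the left-hand side is at least $1/2$. ∎

A *Poisson sample* $N$ with parameter $k$ consists of a $\mathrm{Poisson}(k)$ number of independent samples from $P$. We write $N(f)$ for the sum of $f$ over these samples.

**Lemma 5.** Let $(a_{t,x})_{t\le T}$, $x\in\mathcal X$, be martingales for a common filtration, with values in $[0,L]$ and initial value $\alpha$. Let $N$ be an independent Poisson sample with parameter $k\ge1$. Then
$$\Pr\Bigl(\max_t|N(a_t)/k-P(a_t)|>\kappa\Bigr)\le C\alpha e^{-ck}.$$

*Proof.* Put $S_t=N(a_t)-kP(a_t)$, which is a martingale given $N$. For $|\lambda|\le1/L$, the Poisson Laplace transform and convexity give
$$\mathbb E_Ne^{\lambda S_T}=e^{kP(e^{\lambda a_T}-1-\lambda a_T)}\le e^{k\lambda^2LP(a_T)}\le1+\frac{P(a_T)}Le^{k\lambda^2L^2}.$$
Therefore $\mathbb E[\cosh(\lambda S_T)-1]\le(\alpha/L)e^{k\lambda^2L^2}$. Doob's inequality bounds the required probability by this quantity divided by $\cosh(\lambda\kappa k)-1$. Take $\lambda=\kappa/(2L^2)$. ∎

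*Proof of Theorem 1.* Let $k\ge K(\delta n+1)$, where $K$ is a sufficiently large constant. We construct a simulator with error $Ce^{-ck}$ that reads at most $Ck$ clear samples. This implies the theorem.

Apply Section III to each respondent's mechanism. The numbers $\theta,\beta,\mu,\alpha$ are the same for all respondents, and we suppress the respondent's index on the flows. In the analysis we condition on the investigator's coins.

We will use one fact repeatedly. If respondents act independently according to flows $F_i$ of mass one, then a complete run with histories $h_i$ has probability $\prod_iF_i(h_i)$. In particular, a real respondent acts according to $P(p)$.

**Step 1. The simulator.** Draw two independent Poisson samples with parameter $k$: a *pilot* $N_0$, and a *pool* $N$ with points $X_1,X_2,\dots$. Independently label each simulated respondent *clear*, *pure* or *dummy*, with probabilities $\delta$, $\mu$ and $\theta-\beta$. Let $J$ be the set of dummies.

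A clear respondent receives a fresh clear sample $x$ and answers according to $\ell_x/\delta$. A pure respondent forwards queries to a real respondent running $\tilde p$, and her responses are read one step at a time.

A pure or dummy respondent *switches* at her first refined history $h$ with $N_0(a(h))>2\kappa k$. At that moment we draw fresh clear samples, accepting $x$ with probability $r_x(h)/(\gamma p_*(h))$, until one is accepted. She then continues according to $r_x$, conditioned on $h$. Any unread part of a forwarded response is discarded.

Averaged over $x$, this continuation follows $P(r)$ conditioned on $h$. If $P(r(h))=0$, we regard the sample cost as infinite and, for the analysis, continue according to $p_*$.

Let $h_i'$ be the current history of respondent $i$, truncated at her switch. Write $a^i=a(h_i')$ and $g^i=g(h_i')$. Define
$$M=\sum_{\mathcal M}\ \prod_{(i,j)\in\mathcal M}\Bigl(-\frac{g^i_{X_j}}k\Bigr), \tag{6}$$
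where $\mathcal M$ ranges over the matchings between $J$ and the indices of the pool. Initially $M=1$, by (3).

Suppose that an unswitched dummy must take a step. Let $\omega_0,\omega_1$ be the probabilities of its two outcomes under $p_*$, and let $M_0,M_1$ be the resulting values of (6). Since $M$ is affine in $g^i$, which is a martingale under $p_*$, we have $\omega_0M_0+\omega_1M_1=M$. If both $M_0$ and $M_1$ are positive, choose outcome $s$ with probability $\omega_sM_s/M$. Otherwise abort.

For now we place no cap on the number of clear samples.

**Step 2. Regular records.** A *record* $\omega$ consists of the set of clear respondents and the complete run, including the refined steps. It does not say who is pure and who is a dummy.

Let $\mathbb T$ be the following law on records. Each respondent independently follows $P(\ell)/\delta$ with probability $\delta$, in which case she is clear. Otherwise she follows $P(r)/(1-\delta)$. Since $p=\ell+r$, the transcript under $\mathbb T$ has the real law. We take the record to be independent of the pilot under $\mathbb T$.

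Call a record *regular* if
$$|N_0(a(h))/k-P(a(h))|\le\kappa$$
at every history $h$ visited by a non-clear respondent.

Fix one non-clear respondent and replace her flow by $p_*$. Because $P(r)\le\gamma p_*$, the probability of any event under $\mathbb T$ is at most $2\gamma$ times its probability after this replacement. Lemma 5 applies after the replacement. Summing over respondents gives
$$\mathbb T(\text{irregular})\le Cn\alpha e^{-ck}. \tag{7}$$

On a regular record nobody switches at the empty history, since $\alpha\le\kappa$. By (5), we then have $N_0(a^i)\le6\kappa k$ at all times. Together with regularity and (4), this gives
$$P(a^i)\le7\kappa,\qquad \frac{P(r(h_i'))}{\gamma p_*(h_i')}\ge\frac1{2\gamma^2}. \tag{8}$$
At a switch we also have $P(a^i)>\kappa$.

**Step 3. An unbiased representation.** Fix the pilot. Define the *reference experiment* by running the simulator with $M$ replaced by 1, so that unswitched dummies follow $p_*$. Let $w(J,\omega)$ be its law. This experiment is independent of the pool.

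For a regular record with final histories $h_i$,
$$w(J,\omega)=\prod_{i\text{ clear}}P(\ell(h_i))\prod_{i\text{ non-clear}}\frac{P(r(h_i))}{P(r(h_i'))}\prod_{i\text{ pure}}\mu P(\tilde p(h_i'))\prod_{i\in J}(\theta-\beta)p_*(h_i').$$
Applying (2) to every non-clear respondent and expanding the product, we obtain
$$\mathbb T(\omega)=\sum_Jw(J,\omega)\prod_{i\in J}\bigl(1-P(g^i)\bigr).$$

The $s$-th factorial moment of the pool size is $k^s$. Grouping the matchings in (6) by the set of matched dummies therefore gives $\mathbb E_NM=\prod_{i\in J}(1-P(g^i))$. Hence
$$\mathbb T(\omega)=\sum_Jw(J,\omega)\,\mathbb E_NM, \tag{9}$$
where $M$ is evaluated at the end of the record.

**Step 4. Positivity.** Let $\mathcal G$ be the event that $N(1)\le2k$ and that, at all times,
$$N(a^i)\le k/12\quad\text{for all }i\in J,\qquad \sum_{i\in J}a^i_{X_j}\le k/12\quad\text{for all }j. \tag{10}$$
On $\mathcal G$, relations (3) and (5) show that Lemma 4 applies to (6) at every point of the run, and also after either outcome of any dummy step. Thus the simulator does not abort. Its ratios $M_s/M$ telescope, so it produces $(J,\omega)$ with probability $w(J,\omega)M$.

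Let $\mathbb S$ be the simulated law of the record. For regular $\omega$, equation (9) now yields
$$\bigl(\mathbb T(\omega)-\mathbb S(\omega)\bigr)_+\le\sum_Jw(J,\omega)\,\mathbb E_N\bigl[|M|1_{\mathcal G^c}\bigr].$$
Sum over records and average over the pilot. For the joint laws of pilot and record, we get
$$d_1(\mathbb T,\mathbb S)\le\mathbb T(\text{irregular})+\mathbb E_w\bigl[|M|;\ \text{regular},\ \mathcal G^c\bigr]. \tag{11}$$

**Step 5. The exceptional event.** Work in the reference experiment, conditionally on the pilot, the pool and the labels. Only one respondent moves at each step. Hence, for any nonnegative linear functionals $\Lambda_i$,
$$\prod_{i\in J}\bigl(1+\Lambda_i(a^i)\bigr)\quad\text{is a martingale.} \tag{12}$$
Allowing several dummies to use the same pool point in (6) gives
$$|M|\le B:=\prod_{i\in J}\bigl(1+N(a^i)/k\bigr).$$

By (12), the conditional mean of $B$ is at most $\exp(\alpha nN(1)/k)$. For large $K$ we have $\alpha n/k\le1/10$. The Poisson Chernoff bound then gives
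$$\mathbb E_w[B;\ N(1)>2k]\le e^{-k/6}.$$

If $N(1)\le2k$, then $z=N(a^i)/k$ is at most $2L$, so $(1+z)^2\le1+(2+2L)z$. Using (12) again,
$$\mathbb E_w[B^2;\ N(1)\le2k]\le e^{C\delta n}.$$

It remains to bound the probability that (10) fails on a regular record with $N(1)\le2k$. By (8), failure of the first condition forces $N(a^i)/k-P(a^i)>\kappa$ for some dummy. By Lemma 5 this has probability at most $Cn\alpha e^{-ck}$.

For the second condition, use $1+a\ge e^{a/L}$ on $[0,L]$. Apply the maximal inequality to the martingale $\prod_{i\in J}(1+a^i_{X_j})$. For each $j$, the failure probability is at most $e^{\alpha n-k/(12L)}$, and there are at most $2k$ indices $j$.

The Cauchy–Schwarz inequality now bounds the last term of (11) by
$$e^{-k/6}+e^{C\delta n}\Bigl(Cn\alpha e^{-ck}+2ke^{\alpha n-k/(12L)}\Bigr)^{1/2}.$$
The constants here do not depend on $K$. Taking $K$ large and using (7), we conclude that
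$$d_1(\mathbb T,\mathbb S)\le Ce^{-ck}. \tag{13}$$

**Step 6. Counting clear samples.** Except with probability $Ce^{-ck}$, the pilot and the pool have at most $2k$ points each, and at most $k$ respondents are clear.

Let $Z$ be the number of switches. The function
$$F=P(r)+(\gamma/\kappa)\,p_*P(a)$$
is a nonnegative flow. Under $\mathbb T$, given the pilot and the set of clear respondents, the product
$$\prod_{i\text{ non-clear}}\frac{F(h_i')}{P(r(h_i'))}$$
is therefore a supermartingale. Its initial value is at most $e^{C\delta n}$, and every factor is at least one.

At a switch on a regular record, the corresponding factor is at least two, because $P(a^i)>\kappa$ and $P(r)\le\gamma p_*$. Hence $\mathbb E_{\mathbb T}[2^Z;\text{regular}]\le e^{C\delta n}$. By Markov's inequality, (7) and (13), the simulated record is regular and has $Z\le k$, except with probability $Ce^{-ck}$.

In rejection sampling, the number of trials is independent of the accepted value. Given the pilot and such a record, the numbers of trials at the switches are thus independent geometric variables. By (8), their success probabilities are at least $1/(2\gamma^2)$. Their sum exceeds $Ck$ with probability at most $e^{-k}$.

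We may therefore abort as soon as $Ck$ clear samples have been read, at an additional error of $Ce^{-ck}$. Together with (13), this proves the theorem. ∎

## V. Optimal number of clear samples

We use the following theorem of Nacu and Peres [10]. Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. Then some algorithm turns independent coins of unknown bias $z\in I$ into one coin of bias exactly $f(z)$. The number of coins it uses has an exponential tail, uniformly on $I$.

*Proof of Theorem 2.* Constants may now depend on $\epsilon$ and $\eta$. Redefine $\kappa=\eta/10$. Draw a pilot of
$$m_0=\lceil\kappa\delta n+C\ln(2/\xi)\rceil$$
clear samples, with $C$ large.

**Step 1. One response.** Let $(p_x(y))$ be the mechanism requested for the current respondent. Let $q(y)$ be the $\lceil\kappa m_0\rceil$-th largest value of $p_x(y)$ over the pilot.

At least a fraction $1-\kappa$ of the pilot points satisfy $p_x(y)\le q(y)$, and at least a fraction $\kappa$ satisfy $p_x(y)\ge q(y)$. Averaging (1) and the normalization over the pilot gives, for every $x$,
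$$\sum_y\bigl(p_x(y)-\gamma q(y)\bigr)_+\le\delta':=\frac\delta{1-\kappa},\qquad\sum_yq(y)\le\frac1\kappa.$$

For $q(y)>0$ put $\phi_{y,x}=\min\{p_x(y)/(\gamma q(y)),1\}$, and let $\lambda=1/(2+2\gamma/\kappa)$. A *trial* takes one of the following mutually exclusive actions.

- With probability $\lambda\delta'$, read a fresh clear sample $x$. Output each $y$ with probability $(p_x(y)-\gamma q(y))_+/\delta'$.
- For each $y$, with probability $2\lambda\gamma q(y)$, *propose* $y$. Output it with probability $P(\phi_y)/2$.
- With the remaining probability, do nothing.

A trial outputs $y$ with probability exactly $\lambda P(p(y))$. We repeat trials until there is an output, and then pass to the next respondent. If the coins of bias $P(\phi_y)/2$ are available, the resulting transcript has the real law and is independent of the pilot.

**Step 2. Producing the coins.** Let $\rho(y)$ be the least $s\ge0$ with $P\{x:p_x(y)>s\}<\kappa/2$. Call $y$ *reliable* if $q(y)\le2\gamma\rho(y)$. Since $P\{x:p_x(y)\ge\rho(y)\}\ge\kappa/2$, a reliable proposal satisfies
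$$P(\phi_y)\ge\kappa/(4\gamma^2).$$

Ask a fresh respondent with datum $x$ to draw a bit of mean $\phi_{y,x}$ and report it through Warner's mechanism. Her answer has bias
$$z=\frac{1+(\gamma-1)P(\phi_y)}{1+\gamma}.$$
For reliable $y$, this lies in a fixed closed subinterval of $(0,1)$. On that interval, $P(\phi_y)/2$ is a fixed affine function of $z$ with values in $(0,1)$. The Nacu–Peres algorithm thus produces the required coin exactly.

**Step 3. Unreliable proposals.** If $y$ is unreliable, then $q(y)\le2\gamma(q(y)/\gamma-\rho(y))$. For $s\ge\rho(y)$, put $\pi_s=P\{x:p_x(y)>\gamma s\}$, which is less than $\kappa/2$. The Chernoff bound gives
$$\Pr(q(y)>\gamma s)\le\Bigl(\frac{\pi_s}\kappa e^{1-\pi_s/\kappa}\Bigr)^{\kappa m_0}\le Ce^{-cm_0}\pi_s.$$
For the same $s$ we have $P\{x':p_{x'}(y)\le s\}\ge1/2$. Consequently,
$$\begin{aligned}
\mathbb E\sum_{y\text{ unreliable}}q(y)
&\le Ce^{-cm_0}\sum_y\int_0^\infty\pi_s\,P\{x':p_{x'}(y)\le s\}\,ds\\
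&=Ce^{-cm_0}\,\mathbb E_{x,x'\sim P}\sum_y\bigl(p_x(y)/\gamma-p_{x'}(y)\bigr)_+\\
&\le C\delta e^{-cm_0}.
\end{aligned}$$

In the process with exact coins, each requested mechanism is independent of the pilot and takes $1/\lambda$ trials on average. Thus an unreliable proposal occurs with probability at most $C\delta ne^{-cm_0}\le\xi/4$. The simulator can be coupled to agree with this process until the first such proposal.

**Step 4. Counting.** Every trial succeeds with probability $\lambda$. By the Chernoff bound,
$$T=\bigl\lceil\bigl((1+\kappa)n+C\ln(2/\xi)\bigr)/\lambda\bigr\rceil$$
trials suffice, except with probability $\xi/4$.

Each trial reads a clear sample with probability $\lambda\delta'$. Except with probability $\xi/4$, these trials therefore read at most $(1+\kappa)^2\delta'n+C\ln(2/\xi)$ clear samples. Including the pilot, the total is at most $(1+\eta)\delta n+C\ln(2/\xi)$.

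The exponential tails in Step 2 bound the number of respondents by $CT$, except with probability $\xi/4$. We abort if any of these budgets is exceeded. ∎

No amount of pure information removes the need for clear samples.

**Proposition 1.** Fix $n,\delta,\xi$ and finite $n',\epsilon',m$. Suppose that, on every finite data set, the transcript of $n$ erasure mechanisms can be simulated within $\xi$ by an $(n',\epsilon',m)$-hybrid procedure. Then
$$\Pr(\mathrm{Bin}(n,\delta)>m)\le\xi.$$
In particular, $m\ge\lfloor\delta n\rfloor$ if $\xi<1/2$.

*Proof.* Let $P$ be uniform on a uniformly random subset $S\subset\mathcal X$ of size $s$. The real transcript displays more than $m$ distinct elements of $S$ with probability at least $\Pr(\mathrm{Bin}(n,\delta)>m)-n^2/s$.

To do the same, the simulator must display an element of $S$ that is not among its clear samples. If all pure respondents held a fixed symbol, this would have probability at most $ns/(|\mathcal X|-m)$. Restoring their real data multiplies the probability by at most $e^{n'\epsilon'}$.

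Let $|\mathcal X|\to\infty$ and then $s\to\infty$. The last assertion holds because $\Pr(\mathrm{Bin}(n,\delta)\ge\lfloor\delta n\rfloor)\ge1/2$. ∎

*Remark.* It matters that (1) holds for every strategy, and not only on average over public coins. Divide $\mathcal X$ into $D$ equal classes, publicly choose one at random, and ask its members to disclose their data. Averaged over the choice, this is $(0,2/D)$-DP. It reveals about $n/D$ samples from a single class. For fixed $D$ and $n\to\infty$, the argument of Proposition 1 shows that simulating it needs $(1-o(1))n$ clear samples.

As an application, consider learning a parity. Each datum is $(z,\langle s,z\rangle)$, where $z$ is uniform in $\mathbb F_2^d$ and $s$ is unknown. Pure sequential protocols need exponentially many respondents for this problem [11].

**Corollary 2.** Fix $\epsilon>0$, and let $d\to\infty$ with $\ln(1/\delta)=o(d)$. The least number of respondents with which a sequential $(\epsilon,\delta)$-DP protocol finds every $s$ with probability $2/3$ is
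$$(1+o(1))\,d/\delta.$$

*Proof.* The erasure mechanism followed by Gaussian elimination gives the upper bound.

Suppose that $n\le(1-2\eta)d/\delta$ for a fixed $\eta\in(0,1/2)$, and apply Theorem 2 with $\xi=1/3$. The simulator uses at most $(1-\eta)d+O(1)$ clear samples and $n'=2^{o(d)}$ Warner responses. Take $s$ uniform. Given all the clear samples, $s$ is uniform on a set $S$ with $|S|\ge2^{\eta d-O(1)}$.

Let $U$ be uniform on $\mathbb F_2^{d+1}$. The distribution $P_s$ of a datum $(z,b)$ has density $1+(-1)^{b+\langle s,z\rangle}$ with respect to $U$. Bessel's inequality gives
$$\sum_s\bigl(P_s(\phi)-U(\phi)\bigr)^2\le1$$
for every $\phi$ with values in $[0,1]$.

Let $\Pi_s$ and $\Pi_U$ be the laws of the rest of the run when the respondents' data follow $P_s$ and $U$, respectively. Warner's response probabilities are bounded away from zero. The chain rule for relative entropy therefore yields
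$$\frac1{|S|}\sum_{s\in S}D(\Pi_U\|\Pi_s)\le\frac{Cn'}{|S|}\to0.$$
Under $\Pi_U$ the guess is correct with probability at most $1/|S|$. By Pinsker's inequality, the simulator succeeds with probability $o(1)$. The original protocol thus succeeds with probability at most $1/3+o(1)$. ∎

## VI. Related work

The closest results are the reductions in [4] and [5]. They turn non-interactive $(\epsilon,\delta)$-DP protocols into $O(\epsilon)$-pure ones when $\delta n$ is small. In that regime they need no clear samples and no i.i.d. assumption. Proposition 1 shows that a reduction without clear samples cannot extend to large $\delta n$, and Theorem 1 gives the replacement. Full interaction can be exponentially more powerful than sequential interaction [12], so the interactive case needs a separate argument.

Exact optimization of mechanisms is studied in [1] and [3], and recently for pure binary testing by Ghazi et al. [13]. Contraction inequalities for $(\epsilon,\delta)$-DP appear in [14] and [15]. The effective sample size in [14] is $n(1-(1-\delta)e^{-\epsilon})$, which is of order $n$ for fixed $\epsilon>0$ however small $\delta$ is. Our theorems separate the contributions of $\epsilon$ and $\delta$ and reproduce the whole transcript.

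For one fixed pair of inputs, Lyu [7] and Vadhan and Zhang [8] reduce an interactive mechanism to a non-interactive one. Lemma 2 is a variant of this pairwise decomposition. The new part of our argument is the joint simulation of its negative terms, which differ from one input to another.

Several other ingredients have precedents. Splitting off a data-independent component is used in [16] and [17], and [16] also samples a respondent's posterior by rejection. Unbiased estimation of polynomials under Poisson sampling is classical. Producing many outputs from fewer samples is related to sample amplification [18]. Beimel et al. [6] study local respondents assisted by a small private curator, and show that the combination can be stronger than either part. Our hybrid model is the analogue in which the curator's samples are public.

## VII. Concluding remarks

For i.i.d. data and bounded $\epsilon$, approximate local privacy has the same statistical power, up to constants, as pure local privacy together with $\delta n$ clear samples. The description of the optimum known for binary data thus extends to all finite data sets and to full interaction, once respondents are simulated jointly. A lower bound for the hybrid model transfers directly to $(\epsilon,\delta)$-DP.

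Several questions remain. We do not know whether the factor 3 in Theorem 1 can be removed at the cost of a constant factor more respondents. We also do not know whether the leading constant of Theorem 2 holds under full interaction, or whether the number of clear samples in Theorem 1 can be bounded uniformly in $\epsilon$. Finally, our results concern information only, and we make no claim about the simulators' running time.

## References

[1] Y. Yoshida, M.-H. Yung, and M. Hayashi, "Optimal mechanism for randomized responses under universally composable security measure," arXiv:1805.06278.

[2] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, 1965.

[3] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," arXiv:1711.04740.

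[5] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," arXiv:1808.01394.

[6] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer, "The power of synergy in differential privacy: Combining a small curator with local randomizers," arXiv:1912.08951.

[7] X. Lyu, "Composition theorems for interactive differential privacy," in *Proc. NeurIPS*, 2022.

[8] S. Vadhan and W. Zhang, "Concurrent composition theorems for differential privacy," in *Proc. STOC*, 2023.

[9] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[10] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, 2011.

[12] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," in *Proc. SODA*, 2020.

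[13] E. Ghazi, J. Nasser, F. Calmon, and I. Issa, "Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy," arXiv:2606.07443.

[14] S. Asoodeh, M. Aliakbarpour, and F. P. Calmon, "Local differential privacy is equivalent to contraction of $E_\gamma$-divergence," arXiv:2102.01258.

[15] T. Nuradha, I. George, and C. Hirche, "Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms," arXiv:2601.16845.

[16] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," arXiv:1904.03564.

[17] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[18] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," arXiv:1904.12053.
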